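# How many terms does the summation trick need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Følner averages extend the summation trick from finite to amenable groups, but the number of terms they require can grow arbitrarily fast. We ask how far this number can be reduced. The group is finitely generated, and a single average, chosen in advance, must make every unit vector invariant up to $\varepsilon$ under each generator. On $\mathbf L_1$, on $\mathbf L_\infty$ and in total variation, Følner averages are optimal up to a constant factor in $\varepsilon$. On $\mathbf L_p$ spaces of invariant measures with $1<p<\infty$, polynomially many terms suffice for every group, amenable or not. In Hilbert space, $O(\varepsilon^{-22})$ suffice. For $1<p\le 22/21$ we find the exact exponent: every finitely generated group that is not virtually nilpotent needs $\varepsilon^{-p/(p-1)+o(1)}$ terms. We also show that polynomial bounds for all finitely generated groups, on all spaces crudely finitely representable in a given Banach space, characterize superreflexivity.

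## 1 Introduction

Let a group $\mathbb G$ act by linear isometries on a Banach space $X$. An average
$$\mathbf F(x)=\sum_{i\le N}c_i\,\phi_i x,\qquad c_i\ge0,\quad \sum_i c_i=1,\quad \phi_i\in\mathbb G,\tag{1}$$
lies in the orbitope $\Pi(x)$, the closed convex hull of the orbit. It therefore cannot increase an invariant convex function. Orbanz [18] builds a theory of invariant optimization on this observation. For amenable groups, he averages over Følner sets, which makes $\mathbf F(x)$ nearly invariant, and then passes to a limit. We ask how large $N$ must be for a given accuracy. This section summarizes the answer, and Section 7 discusses earlier work.

**Problem sketch.** Fix a finite generating set $S$, and define the **defect** of a vector as
$$\delta(x):=\max_{\phi\in S}\|\phi x-x\|.$$
Call $\mathbf F$ an **$\varepsilon$-symmetrizer** if $\delta(\mathbf Fx)\le\varepsilon\|x\|$ for all $x$. The uniform average over a finite set $A\subset\mathbb G$ is one if $|\phi A\,\triangle\, A|\le\varepsilon|A|$ for all $\phi\in S$. The least size of such a set is the **Følner function** $\text{Føl}(\varepsilon)$. It is at least exponential in $1/\varepsilon$ for the lamplighter group, and for suitable amenable groups it exceeds any prescribed function [8].

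As in [18], consider the actions $\phi h=h\circ\phi^{-1}$ on $\mathbf L_p(\mu)$, where $\mu$ is an invariant $\sigma$-finite measure. Define
$$N_p(\varepsilon):=\text{least }N\text{ such that one average (1) is an }\varepsilon\text{-symmetrizer for all these actions.}$$
The average may not depend on $x$ or on the action. As for Følner averages, the guarantee concerns the generators. It does not bound the distance to an invariant vector.

**Approach.** A few steps of random walk reduce the defect, relative to the defect under longer words. Iterating this directly produces exponentially many words. Instead, we encode the longer words as four isometries of a space of $X$-valued functions, and recurse. The number of generators then stays fixed, and each halving of $\varepsilon$ multiplies $N$ by a constant. To obtain the exact exponent, we use the indices of the encoding a second time, as a source of randomness. For $p$ near $1$, this removes their cost from the exponent.

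**Result summary.** Let $p^*:=\max\{p,\,p/(p-1)\}$. If $\mathbb G$ is not virtually nilpotent, Theorems 11 and 12 give the following bounds as $\varepsilon\to0$.

| range of $p$ | lower bound on $N_p(\varepsilon)$ | upper bound |
|---|---|---|
| $p=1$ or $p=\infty$ | $\text{Føl}(\lvert S\rvert\varepsilon)$ | $\text{Føl}(\varepsilon)$ |
| $1<p\le 22/21$ | $\varepsilon^{-p^*+o(1)}$ | $\varepsilon^{-p^*-o(1)}$ |
| $22/21<p<\infty$ | $\varepsilon^{-p^*+o(1)}$ | $O(\varepsilon^{-11p^*})$ |

The first row and all upper bounds hold for every finitely generated group. In the second row, the lamplighter group, the Grigorchuk group and the nonabelian free groups all have the same exponent. We do not determine the exponent in the third row. In Hilbert space, it lies between $2$ and $22$.

The polynomial bounds extend to all superreflexive spaces, with an exponent that depends on the space. Theorem 13 gives a converse. Reflexivity is not enough, even for amenable groups (Theorem 12).

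**Applications.** A minimizer of an invariant convex function on a Hilbert space can be turned into an $\varepsilon$-invariant minimizer using $O(\varepsilon^{-22})$ of its translates. The same number of translates makes a distribution $\varepsilon$-invariant in the maximum mean discrepancy of a bounded invariant kernel (Section 6).

## 2 Notation and terminology

Throughout, $\mathbb G$ is a discrete group with finite generating set $S$, and $0<\varepsilon<1$. Banach spaces are real, and actions are linear and isometric. The conjugate exponent of $p$ is $q=p/(p-1)$. Finite sets, such as $[D]=\{1,\dots,D\}$, carry the uniform probability measure. A **list** is a finite multiset. The defect $\delta$ is a seminorm with $\delta(x)\le2\|x\|$, and a word $w$ of length $m$ in the generators and their inverses satisfies $\|wx-x\|\le m\,\delta(x)$.

A space $Y$ is **finitely representable** in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to $1$. It is **crudely** finitely representable if it is isomorphic to such a space. If every space finitely representable in $X$ is reflexive, $X$ is **superreflexive**. We use three groups of known results.

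**Fact 1** (Marcus, Spielman and Srivastava [14]). *For every $d\ge3$ and every even $n$, there is a $d$-regular multigraph on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.*

**Fact 2** (see [6] for (i) and (ii), and [4] for (iii)). *Let $1<p\le2$.*

*(i) Each $\mathbf L_p$ space has a map $y\mapsto\hat y$ into a Hilbert space with $\hat0=0$ and $\|\hat x-\hat y\|^2=\|x-y\|^p$.*

*(ii) Hilbert spaces, and $\mathbf L_t$ spaces with $p\le t\le2$, embed linearly and isometrically into $\mathbf L_p$ spaces.*

*(iii) In $\mathbf L_p$, we have $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$.*

**Fact 3** ([19], [12] and [15, Theorem 1.1], respectively). *Let $X$ be superreflexive.*

*(i) The space $\mathbf L_2([0,1];X)$ is superreflexive.*

*(ii) There are $C,t<\infty$ such that $(\sum\|x_n\|^t)^{1/t}\le C\|\sum x_n\|$ for every finite monotone basic sequence in $X$.*

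*(iii) There are $\gamma<\infty$ and arbitrarily large $3$-regular multigraphs on which every $X$-valued function $\Phi$ satisfies*
$$\operatorname{avg}_{i,j}\|\Phi(i)-\Phi(j)\|^2\le\gamma^2\operatorname{avg}_{i\sim j}\|\Phi(i)-\Phi(j)\|^2.$$

**Convention.** We work in one of two settings.

- **(L)** All spaces are closed subspaces of $\mathbf L_p$ spaces, for a fixed $p\in(1,2]$.
- **(S)** All spaces are closed subspaces of $\mathbf L_2([0,1];X)$, for a fixed superreflexive $X$, and we set $p=2$.

Up to isometry, either class is closed under $Y\mapsto\mathbf L_p(I;Y)$ for finite probability spaces $I$.

## 3 The basic objects

### 3.1 Lifts

A **system** is a space $Y$ with four surjective linear isometries $u_1,\dots,u_4$. We regard it as an action of the free group on four letters, with defect $\delta(y)=\max_a\|u_ay-y\|$.

Given a list $W=(w_1,\dots,w_D)$ of surjective linear isometries of a space $Y$, write
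$$\delta_W(y):=\big(\operatorname{avg}_i\|w_iy-y\|^p\big)^{1/p}.$$
The **lift** of $Y$ along $W$ is the system $\mathbf L_p([D];Y)$ with
$$u_a\Phi:=\Phi\circ\tau_a\quad(a=1,2,3),\qquad (u_4\Phi)(i):=w_i\Phi(i).$$
Here, $\tau_1,\tau_2,\tau_3$ are permutations of $[D]$. We identify $Y$ with the constant functions, and write $e_i\Phi:=\Phi(i)$ and $E\Phi:=\operatorname{avg}_i\Phi(i)$.

**Lemma 4.** *There is a constant $\gamma$ such that, for every even $D$ in setting (L), and for arbitrarily large $D$ in setting (S), the permutations can be chosen independently of $Y$ and $W$ so that*
$$\|\Phi-E\Phi\|\le\gamma\,\delta(\Phi)\qquad\text{and}\qquad\delta_W(E\Phi)\le(1+2\gamma)\,\delta(\Phi).$$
*In setting (L), one can take $\gamma=18$.*

*Proof.* See Appendix A. ∎

We always choose the permutations in this way. Given an action of $\mathbb G$ on $X$, let $Y_0$ be the lift of $X$ along a list of $D_0$ elements of $S$ that contains each generator. Given also a list $W$ of words in four letters, let $Y_{j+1}$ be the lift of $Y_j$ along $W$. We call $Y_0,Y_1,\dots$ the **tower**. Its elements are $X$-valued functions on finite sets.

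A linear map from $X$ to such functions has **$n$ terms** if each coordinate of its output has the form $n^{-1}\sum_{l\le n}\phi_lx$, with words $\phi_l$ in $S\cup S^{-1}$ that do not depend on the action. The inclusion of constants has one term. Evaluations and the isometries of the tower preserve the number of terms, and a uniform average of $k$ maps multiplies it by $k$. Lemma 4 shows the following:
$$\begin{gathered}\text{If }H:X\to Y_0\text{ has }n\text{ terms and }\delta(Hx)\le\varepsilon\|x\|\text{ for all }x,\\ \text{then }EH\text{ is a }D_0(1+2\gamma)\varepsilon\text{-symmetrizer with }D_0n\text{ terms.}\end{gathered}\tag{2}$$

### 3.2 Smoothing

Let $U$ be the list consisting of the eight words $u_a^{\pm1}$ and eight copies of the identity. Let $U^m$ be the list of all $16^m$ products of $m$ entries of $U$. Set
$$P:=\operatorname{avg}_{w\in U}w\qquad\text{and}\qquad A:=\frac1m\sum_{n=0}^{m-1}P^n.$$
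Then $A$ is the uniform average of a finite list $(g_z)_{z\in Z}$ of words of length at most $m$.

**Lemma 5.** *In either setting, there are $C,\eta>0$ such that*
$$\delta(Ay)\le Cm^{-\eta}\,\delta_{U^m}(y)$$
*for all systems, all $m$ and all $y$. In setting (L), one can take $\eta=1/2$.*

*Proof.* See Appendix A. ∎

The two lemmas already give a polynomial bound.

**Proposition 6.** *For each superreflexive $X$ there is an $\alpha<\infty$ with the following property. For every $\mathbb G$ and $S$, some average with $O(\varepsilon^{-\alpha})$ terms is an $\varepsilon$-symmetrizer for all actions of $\mathbb G$ on $X$.*

*Proof.* Work in setting (S). Choose $m$ with $2C(1+2\gamma)m^{-\eta}\le1/2$, and then a size $D\ge16^m$ admissible in Lemma 4. Let $W$ be a list of $D$ words that contains $\lfloor D/16^m\rfloor$ copies of $U^m$. Then $\delta_{U^m}\le2\delta_W$, so Lemmas 4 and 5 give $\delta(AE\Phi)\le\delta(\Phi)/2$ at every level of the tower.

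Regard $x$ as a constant in $Y_k$. The vector $(AE)^kx\in Y_0$ has defect at most $2^{1-k}\|x\|$, and the map has $(D|Z|)^k$ terms. Now apply (2), with $\alpha=\log_2(D|Z|)$. ∎

## 4 Symmetrization I: Hilbert and Lebesgue spaces

The recursion above is wasteful in two ways: the list $W$ is exponentially long in $m$, and the cost $|Z|$ is paid anew at each level. In setting (L), both can be avoided.

### 4.1 Tools: short lists and mixing

Set $\beta:=201/123$.

**Lemma 7.** *For each $n$, there is a list $W_n$ of $8\cdot123^n$ words, containing $u_1,\dots,u_4$, such that*
$$\delta_{U^m}(y)\le159\,\delta_{W_n}(y)\qquad\text{for all }m\le\beta^n$$
*and all systems in setting (L).*

*Proof.* See Appendix B. ∎

The next lemma averages over $L=DJ$ points, of which the factor $D$ is needed anyway to leave a lift. It nevertheless achieves the rate $L^{-1/q}$, up to a logarithm. This is the step that requires $p$ to be near $1$.

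**Lemma 8.** *Let $q>21.8$. Let $D,J$ be positive integers with $D\le J^{9.9}$, and set $L:=DJ$. Every finite set $R$ with $|R|\ge2$ has permutations $\sigma_{i,c}$, for $i\in[D]$ and $c\in[J]$, such that the operator*
$$T:\mathbf L_p(R\times[D])\to\mathbf L_p(R),\qquad Tf(r):=\frac1L\sum_{i,c}f(\sigma_{i,c}r,\,i)$$
*satisfies*
$$\|Tf-\operatorname{avg}f\|_p\le C_p\log(eL)\,L^{-1/q}\,\|f\|_p.$$

*Proof.* See Appendix B. ∎

### 4.2 Upper bounds

**Theorem 9.** *Let $\alpha>q>21.8$. There is a uniform average of at most $C\varepsilon^{-\alpha}$ words that is an $\varepsilon$-symmetrizer for every action of $\mathbb G$ on a closed subspace of an $\mathbf L_p$ space. The constant depends only on $|S|$, $p$ and $\alpha$. The words depend only on these and on $\varepsilon$.*

*Proof.* See Appendix B. ∎

The proof again descends the tower, but keeps an auxiliary index $r\in R$ that selects the word $g_z$ at each level. Lemma 8 refreshes this index between levels.

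### 4.3 Lower bounds and the optimal exponent

**Proposition 10.** *Let $\mathbb G$ be infinite and $1<p<\infty$. Let $\varrho(N)$ be the least radius of a word ball with more than $N^2$ elements. Every $\varepsilon$-symmetrizer for $\ell_p(\mathbb G)$ with $N$ terms satisfies*
$$\varrho(N)\,N^{1/p^*}\ge1/\varepsilon.$$

*Proof.* Let $c$ be the weight function on $\mathbb G$, and $B$ its support. Since $|BB^{-1}|\le N^2$, some $\psi$ of length at most $\varrho(N)$ satisfies $\psi B\cap B=\varnothing$.

The operator $\psi\mathbf F-\mathbf F$ has norm at most $\varrho(N)\varepsilon$. It is convolution by $\nu:=\psi c-c$, so each row and each column of its matrix is a rearrangement of $\nu$. Its norm is hence at least $\max\{\|\nu\|_p,\|\nu\|_q\}$. Since the supports of $\psi c$ and $c$ are disjoint, this is at least $\|c\|_{\min\{p,q\}}$. By Hölder's inequality, $\|c\|_{\min\{p,q\}}\ge N^{-1/p^*}$. ∎

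**Theorem 11** (Number of terms in $\mathbf L_p$). *Let $\mathbb G$ be finitely generated and $1<p<\infty$.*

*(i) We have $N_p(\varepsilon)=O(\varepsilon^{-11p^*})$. Moreover, a single uniform average with $O(\varepsilon^{-22})$ terms is an $\varepsilon$-symmetrizer for all actions on Hilbert spaces.*

*(ii) If $\mathbb G$ is not virtually nilpotent, then $N_p(\varepsilon)\ge\varepsilon^{-p^*+o(1)}$.*

*(iii) If $\mathbb G$ is not virtually nilpotent and $p\le22/21$, then*
$$\lim_{\varepsilon\to0}\frac{\log N_p(\varepsilon)}{\log(1/\varepsilon)}=\frac p{p-1}.$$

*Proof.* 1° If $q\ge21.9$, use Theorem 9 with $\alpha=11q$. The spaces $\mathbf L_p$ with $2\le q<21.9$, and all Hilbert spaces, embed in an $\mathbf L_t$ space whose conjugate exponent is $21.9$, by Fact 2(ii). For these, use Theorem 9 with $\alpha=22$.

2° Let $p>2$, and take a Hilbert space symmetrizer with accuracy $(\varepsilon/2)^{p/2}$. Each operator $\phi\mathbf F-\mathbf F$ has norm at most $2$ on $\mathbf L_\infty(\mu)$. By the Riesz–Thorin theorem, its norm on $\mathbf L_p(\mu)$ is at most $\varepsilon$. This completes (i).

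3° If $\mathbb G$ is not virtually nilpotent, the logarithm of the size of the ball of radius $r$, divided by $\log r$, tends to infinity. This is Gromov's theorem in the form of van den Dries and Wilkie [23]. Thus $\varrho(N)=N^{o(1)}$, and Proposition 10 gives (ii).

4° If $p\le22/21$, then $p^*=q\ge22$, so (iii) follows from (ii) and Theorem 9. ∎

**Remark.** Some restriction on the group is needed in (ii) and (iii), since boxes in $\mathbb Z^d$ give $N_p(\varepsilon)=O(\varepsilon^{-d})$ for every $p$. We do not claim that the threshold $22/21$ is optimal.

## 5 Symmetrization II: Other Banach spaces

### 5.1 Where Følner averages are optimal

**Theorem 12.** *Every finitely generated group satisfies*
$$\text{Føl}(|S|\varepsilon)\le N_1(\varepsilon)=N_\infty(\varepsilon)\le\text{Føl}(\varepsilon),$$
*where $\min\varnothing=\infty$. The lower bound also applies to averages that symmetrize all probability measures on $\mathbb G$ in total variation norm, and to $\varepsilon$-symmetrizers for the reflexive space $X=\big(\bigoplus_n\ell_{1+1/n}(\mathbb G)\big)_{\ell_2}$.*

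*Proof.* See Appendix C. ∎

All orbitopes in this space $X$ are weakly compact. Compactness, the hypothesis under which [18] obtains invariant limits, therefore gives no saving in the number of terms.

### 5.2 Superreflexivity

**Theorem 13.** *Let $X$ be a Banach space, and $\mathcal X$ the class of spaces crudely finitely representable in $X$. The following are equivalent:*

*(i) $X$ is superreflexive.*

*(ii) For each $Y\in\mathcal X$ there is an $\alpha<\infty$ such that every finitely generated group has an average with $O(\varepsilon^{-\alpha})$ terms that is an $\varepsilon$-symmetrizer for all its actions on $Y$.*

*(iii) For each $Y\in\mathcal X$ and each action of $\mathrm{PSL}_2(\mathbb Z)$ on $Y$, the defect has infimum $0$ on every orbitope.*

*Proof.* See Appendix C. ∎

The group in (iii) is not amenable. We do not know whether (ii), restricted to amenable groups, still implies (i).

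## 6 Application: Minimizers and mean embeddings

**Corollary 14.** *Let $\mathbb G$ be finitely generated. There is a uniform average $\mathbf F$ with $O(\varepsilon^{-22})$ terms for which the following hold.*

*(i) Let $\mathbb G$ act on a Hilbert space, and let $x$ minimize an invariant convex function $f$. Then $\mathbf Fx$ also minimizes $f$, and $\delta(\mathbf Fx)\le\varepsilon\|x\|$.*

*(ii) Let $\mathbb G$ act continuously on a Polish space. Let $\kappa$ be a continuous, diagonally invariant reproducing kernel with $\kappa(\omega,\omega)\le1$. Then every probability measure $Q$ satisfies*
$$\mathrm{MMD}(\phi_*\mathbf FQ,\mathbf FQ)\le\varepsilon\qquad\text{for all }\phi\in S.$$

*Proof.* Take $\mathbf F$ from Theorem 11(i). Convexity and invariance give $f(\mathbf Fx)\le f(x)$, which shows (i). In (ii), diagonal invariance makes the action on the reproducing kernel Hilbert space isometric. The mean embedding $Q\mapsto\int\kappa(\omega,\cdot)\,Q(d\omega)$ is affine and equivariant, and takes values in the unit ball. The MMD is the distance between embeddings, so (ii) follows. ∎

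By Theorem 12, the same guarantee in total variation can require $\text{Føl}(|S|\varepsilon)$ terms.

## 7 Related work

The use of Følner averages in orbitopes, and the mean embedding setting, are taken from Orbanz [18], who does not consider the number of terms. That orbitopes of isometric actions on reflexive spaces contain invariant vectors without amenability is classical, by the Ryll-Nardzewski theorem. Our upper bounds concern the cost of a fixed average.

*Sparse averages over finite groups.* Alon and Roichman [2] show that logarithmically many random elements of a finite group form an expander. Tahmasebi and Weber [24, 25] introduce averaging complexity in machine learning. They obtain $O(\varepsilon^{-2}\log|\mathbb G|)$ terms in Hilbert space, in our normalization, and show that the logarithm is necessary. Their guarantee covers all group elements. Ours covers the generators, and in return does not depend on $|\mathbb G|$.

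*Derandomization.* Jeronimo, Mittal, Roy and Wigderson [13] obtain $\varepsilon^{-2-o(1)}$ terms, independently of dimension, for unitary representations with a fixed spectral gap. Their bound depends on the gap, and we assume none. Without a gap, the natural approach is to approximate a random walk of length $\varepsilon^{-2}$ by a pseudorandom generator. For permutation branching programs of unbounded width, Hoza, Pyne and Vadhan [11] show that such generators have seed length $\log^2(1/\varepsilon)$, up to iterated logarithms. That corresponds to quasi-polynomially many terms. Our averages are not required to approximate the walk, so their lower bound does not apply. We know of no earlier polynomial bound for all finitely generated groups, and of no earlier determination of the exponent in Theorem 11(iii).

*Lemmas 4, 5 and 7* adapt known ideas. Lifts are a form of the replacement product of Reingold, Vadhan and Wigderson [20]. Lemma 5 is the martingale argument for Markov cotype of Ball [3] and of Mendel and Naor [15], who combine these two tools to construct super-expanders. Lemma 7 is the derandomized squaring of Rozenman and Vadhan [21], analyzed through Laplacians as in [16].

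*Theorem 9.* Making several consecutive choices independent within one expander walk is the idea behind the wide replacement product of Ben-Aroya and Ta-Shma [5]; see also [13]. Lemma 8 is an $\mathbf L_p$ version of the probabilistic construction of randomness extractors. The additional ingredient here is that it absorbs the cost of the lifts.

*Theorems 12 and 13.* The first uses Namioka's level set argument [17]. The second uses the spreading models of Brunel and Sucheston [7], who characterize superreflexivity by ergodic properties of single operators. See also Grelier and Raja [9].

## References

1. F. Albiac and N. Kalton. *Topics in Banach Space Theory*. Springer, 2006.
2. N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 1994.
3. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
4. K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
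5. A. Ben-Aroya and A. Ta-Shma. A combinatorial construction of almost-Ramanujan graphs using the zig-zag product. *SIAM J. Comput.*, 2011.
6. Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
7. A. Brunel and L. Sucheston. On J-convexity and some ergodic super-properties of Banach spaces. *Trans. Amer. Math. Soc.*, 1975.
8. A. Erschler. Piecewise automatic groups. *Duke Math. J.*, 2006.
9. G. Grelier and M. Raja. Ergodicity and super weak compactness. arXiv:2302.05656.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
11. W. Hoza, E. Pyne and S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. *ITCS*, 2021.
12. R. C. James. Super-reflexive spaces with bases. *Pacific J. Math.*, 1972.
13. F. G. Jeronimo, T. Mittal, S. Roy and A. Wigderson. Almost Ramanujan expanders from arbitrary expanders via operator amplification. arXiv:2209.07024.
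14. A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.
15. M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.
16. J. Murtagh, O. Reingold, A. Sidford and S. Vadhan. Derandomization beyond connectivity: Undirected Laplacian systems in nearly logarithmic space. *FOCS*, 2017.
17. I. Namioka. Følner's conditions for amenable semi-groups. *Math. Scand.*, 1964.
18. P. Orbanz. Global optimality under amenable symmetry constraints. arXiv:2402.07613.
19. G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.
20. O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. of Math.*, 2002.
21. E. Rozenman and S. Vadhan. Derandomized squaring of graphs. *RANDOM*, 2005.
22. E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.*, 1959.
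23. L. van den Dries and A. Wilkie. Gromov's theorem on groups of polynomial growth and elementary logic. *J. Algebra*, 1984.
24. B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855.
25. B. Tahmasebi and M. Weber. Test-time symmetrization: Scaling laws for model-agnostic learning under structure. arXiv:2611.24032.

## A Proofs for Section 3

**Proof of Lemma 4.** 1° The adjacency matrix of a $3$-regular multigraph is a sum of three permutation matrices, by König's theorem. Let $\tau_1,\tau_2,\tau_3$ be these permutations. By convexity,
$$\|\Phi-E\Phi\|^p\le\operatorname{avg}_{i,j}\|\Phi(i)-\Phi(j)\|^p.$$
In setting (S), apply Fact 3(iii) to $\mathbf L_2([0,1];X)$.

In setting (L), use the graph of Fact 1 with $d=3$. Its normalized spectral gap is at least $1-2\sqrt2/3>1/18$. The Hilbert space Poincaré inequality, applied to the vectors $\widehat{\Phi(i)}$ of Fact 2(i), bounds the right-hand side by $18\operatorname{avg}_{a\le3}\|\Phi\circ\tau_a-\Phi\|^p$. This proves the first inequality.

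2° For the constant function $y=E\Phi$, we have
$$\delta_W(y)=\|u_4y-y\|\le\|u_4\Phi-\Phi\|+2\|\Phi-y\|\le(1+2\gamma)\delta(\Phi).\qquad∎$$

**Proof of Lemma 5.** 1° Let $\zeta_0,\dots,\zeta_m$ be a $Y$-valued martingale on a finite probability space, with differences $d_n$. We first show
$$\frac1m\sum_{n\le m}\|d_n\|_{\mathbf L_p}\le C'm^{-\eta}\,\|\zeta_m-\zeta_0\|_{\mathbf L_p}.\tag{3}$$
The non-zero differences form a monotone basic sequence. In setting (S), (3) therefore follows from Fact 3(i), Fact 3(ii) and Hölder's inequality.

In setting (L), set $x=\zeta_{n-1}-\zeta_0$. Jensen's inequality gives $\|x+d_n/2\|\ge\|x\|$. Applying Fact 2(iii) to $x+d_n/2$ and $d_n/2$ then gives
$$\|x+d_n\|^2\ge\|x\|^2+\tfrac{p-1}2\|d_n\|^2.$$
Summing over $n$ and using Cauchy–Schwarz yields (3) with $\eta=1/2$.

2° Draw $h_1,\dots,h_m$ independently and uniformly from $U$, and set $\zeta_n:=h_1\cdots h_nP^{m-n}y$. This is a martingale. With $y_n:=P^{m-n}y$, we have $\|d_n\|=\|h_ny_n-Py_n\|$. Since $h_n$ equals $u_a$ with probability $1/16$, and the identity with probability $1/2$,
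$$\|d_n\|_{\mathbf L_p}\ge\tfrac1{16}\max_a\big(\|u_ay_n-Py_n\|+\|y_n-Py_n\|\big)\ge\tfrac1{16}\,\delta(y_n).$$

3° We have
$$\|\zeta_m-\zeta_0\|_{\mathbf L_p}\le\delta_{U^m}(y)+\|y-P^my\|\le2\delta_{U^m}(y).$$
Since $Ay=\operatorname{avg}_ny_n$ and $\delta$ is a seminorm, (3) gives $\delta(Ay)\le32C'm^{-\eta}\delta_{U^m}(y)$. ∎

## B Proofs for Section 4

**Proof of Lemma 7.** 1° Let $\mathcal H$ be the closed span of $\{\hat y\mid y\in Y\}$. By Fact 2(i), the rule $w\hat y:=\widehat{wy}$ preserves inner products, and so defines an orthogonal action on $\mathcal H$. For a list $W$ closed under inversion, $\Delta_W:=I-\operatorname{avg}_{w\in W}w$ is a self-adjoint operator on $\mathcal H$ with spectrum in $[0,2]$, and
$$2\langle\Delta_W\hat y,\hat y\rangle=\delta_W(y)^p.\tag{4}$$

2° Let $W_0$ consist of the eight words $u_a^{\pm1}$. Given $W_n=(w_i)$, take a $122$-regular multigraph on its index set from Fact 1. Let $W_{n+1}$ consist of $W_n$ together with the words $w_i^{-1}w_j$, one for each directed edge $(i,j)$. This list is closed under inversion and has $123|W_n|$ entries. Write $\Delta_n:=\Delta_{W_n}$.

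The graph has normalized spectral gap at least $100/122$. Each $\xi\in\mathcal H$ thus satisfies
$$\tfrac12\operatorname{avg}_{i\sim j}\|w_i\xi-w_j\xi\|^2\ge\tfrac{100}{122}\big(\|\xi\|^2-\|(I-\Delta_n)\xi\|^2\big).$$
It follows that
$$\Delta_{n+1}\ge\frac{100(2\Delta_n-\Delta_n^2)+\Delta_n}{123}\ge\chi(\Delta_n),\qquad\text{where }\chi(t):=\frac{\beta t}{1+100t}.$$
The second inequality holds because $(201-100t)(1+100t)\ge201$ on $[0,2]$.

3° The function $\chi$ is operator monotone on $[0,\infty)$. Hence $\Delta_n\ge\chi^{\circ n}(\Delta_0)$, where $\chi^{\circ n}$ is the $n$-fold iterate. From $1/\chi(t)=1/(\beta t)+100/\beta$ we obtain
$$\frac1{\chi^{\circ n}(t)}\le\frac1{\beta^nt}+\frac{100}{\beta-1}\le\frac1{\beta^nt}+158.$$
Therefore $\chi^{\circ n}(t)\ge\min\{1,\beta^nt\}/159$.

On the other hand, $\Delta_{U^m}=I-(I-\Delta_0/2)^m$, and $1-(1-t/2)^m\le\min\{1,mt\}$ on $[0,2]$. For $m\le\beta^n$, this shows $\Delta_{U^m}\le159\Delta_n$. The claim follows from (4). ∎

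The proof of Lemma 8 uses a tail bound and an interpolation theorem.

**Fact 15.** *(i) A sum $\Sigma$ of independent hypergeometric variables with total mean $\mu>0$ satisfies*
$$\mathbb P(|\Sigma-\mu|\ge t)\le2\exp\big(-\tfrac t2\log(1+t/\mu)\big).$$
*This is the Chernoff bound, which applies by [10, Theorem 4].*

*(ii) (Stein and Weiss [22].) Let $1<p<p_0$, with conjugate exponents $q>q_0$. Suppose a linear operator $H$ has norm at most $2$ between $\mathbf L_1$ spaces, and*
$$|\langle H\mathbf 1_\Gamma,\mathbf 1_\Lambda\rangle|\le K\,\|\mathbf 1_\Gamma\|_{p_0}\|\mathbf 1_\Lambda\|_{q_0}$$
*for all measurable sets $\Gamma,\Lambda$ of finite measure. Then its norm between the $\mathbf L_p$ spaces is at most $C(p,p_0)K^{q_0/q}$.*

**Proof of Lemma 8.** Set $q_0:=21.8$, let $p_0$ be its conjugate, and write $n:=|R|$ and $\ell:=\log(eL)$. The hypothesis on $D$ says that $L^{2/q_0}\le J$. Choose the permutations independently and uniformly.

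1° For non-empty sets $\Gamma\subset R\times[D]$ and $\Lambda\subset R$, of sizes $a$ and $b$, define
$$\Sigma:=\#\{(r,i,c)\mid r\in\Lambda,\ (\sigma_{i,c}r,i)\in\Gamma\},\qquad v:=Ja,\qquad x:=n/b,\qquad t_0:=v^{1/p_0}b^{1/q_0}.$$
Then $\Sigma$ is a sum of independent hypergeometric variables, with mean $\mu=v/x$. We show that, with positive probability,
$$|\Sigma-\mu|\le64\,\ell\,t_0\qquad\text{for all }\Gamma,\Lambda.\tag{5}$$

2° Both $\Sigma$ and $\mu$ lie in $[0,\min\{v,Lb\}]$. If $v\le b$, then $t_0\ge v$. If $v\ge L^2b$, then $t_0\ge\sqrt{vb}\ge Lb$. In both cases (5) is automatic, so assume $b\le v\le L^2b$.

Then $t_0\ge\sqrt{vb}\ge b$, and $t_0=v(b/v)^{1/q_0}\ge vL^{-2/q_0}\ge a$. Hence $y:=2t_0/(a+b)\ge1$.

Since $v\le Ln=Lxb$, we also have
$$t_0^2\ge v^2(Lx)^{-2/q_0}\ge\frac{v^2}{J\sqrt x}.$$
This gives $\mu a\le t_0^2/\sqrt x$. Moreover, $\mu b=vb/x\le t_0^2/\sqrt x$. Adding the two bounds shows $t_0/\mu\ge\sqrt x/y$.

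3° Apply Fact 15(i) with $t=64\ell t_0$. The function $y\mapsto y\log(1+\sqrt x/y)$ is increasing, and $\log(1+\sqrt x)\ge\frac14\log(ex)$. Therefore
$$\tfrac t2\log(1+t/\mu)\ge16\ell(a+b)\log(1+\sqrt x)\ge4(a+b)\log(eLx).$$
Since $Dn/a=Ln/v\le Lx$, the number of pairs $(\Gamma,\Lambda)$ of sizes $a$ and $b$ is at most $(eDn/a)^a(en/b)^b\le(eLx)^{a+b}$. The probability that one of them violates (5) is thus at most
$$2(eLx)^{-3(a+b)}\le2e^{-3a}(en/b)^{-3b}\le2e^{-3a}(en)^{-3}.$$
The sum over $a\ge1$ and $b\le n$ is less than $1$. This proves (5).

4° Set $Hf:=Tf-\operatorname{avg}f$. Then
$$\langle H\mathbf 1_\Gamma,\mathbf 1_\Lambda\rangle=\frac{\Sigma-\mu}{Ln}\qquad\text{and}\qquad\frac{t_0}{Ln}=L^{-1/q_0}\|\mathbf 1_\Gamma\|_{p_0}\|\mathbf 1_\Lambda\|_{q_0}.$$
Since $H$ has norm at most $2$ on $\mathbf L_1$, Fact 15(ii) applies with $K=64\ell L^{-1/q_0}$, and gives the claim. ∎

**Proof of Theorem 9.** We work in setting (L).

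1° *Parameters.* For large $n$, set
$$m:=\lfloor\beta^n\rfloor,\qquad D:=8\cdot123^n,\qquad J:=\lceil m^{q/2}/D\rceil,\qquad L:=DJ.$$
Since $\log123/\log\beta=9.798\ldots$, we have $D\le m^{9.9}$ for large $n$. As $q>21.8$, this implies $J\ge m$ and $m^{q/2}\le L\le2m^{q/2}$. In particular, Lemma 8 applies.

Build the tower along $W_n$. By Lemmas 4, 5, 7 and 8, there is a constant $C''$, depending only on $p$, such that $\rho:=C''m^{-1/2}\log m$ bounds the operator norm in Lemma 8, and
$$\delta(AE\Phi)\le\rho\,\delta(\Phi)\tag{6}$$
holds at every level. As $n\to\infty$, the ratio $\log L/\log(1/(2\rho))$ tends to $q$. Fix $n$ so that $2\rho<1$ and this ratio is less than $\alpha$.

Each of the maps $E$, $e_i$ and $g_z$ increases the defect by at most the factor $K:=73D+2m+1$. Indeed, since $W_n$ contains the generators, Lemma 4 gives
$$\delta(E\Phi)\le37D\,\delta(\Phi)\qquad\text{and}\qquad\|e_i\Phi-E\Phi\|\le18D\,\delta(\Phi),$$
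and $\|g_zy-y\|\le m\,\delta(y)$. Finally, fix an integer $s$ with $40mKs^2/\rho\le2^s$, and set $\theta:=\rho^sK^{-2s}$.

2° *Labels.* Take a finite set $R$ with permutations $\sigma_{i,c}$ as in Lemma 8. Choose labels $z_l(r)\in Z$, for $l\le s$ and $r\in R$, independently and uniformly.

Fix a sequence $(i_l,c_l)_{2\le l\le s}$. For $r\in R$, define $r_s:=r$ and $r_{l-1}:=\sigma_{i_l,c_l}r_l$. Each map $r\mapsto r_l$ is a bijection. The tuples $(z_l(r_l))_{l\le s}$, for $r\in R$, are therefore independent and uniform on $Z^s$.

There are only $L^{s-1}$ sequences. By the law of large numbers, we can fix a large $R$ and labels such that, for every sequence, the empirical distribution of these tuples is within $\ell_1$-distance $\theta$ of uniform. None of these choices depends on $\varepsilon$ or on the action.

3° *Operators.* On $\mathbf L_p(R;Y_j)$, let $M$ be the mean over $R$, regarded as a projection onto the constants. Define
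$$(V_l\Psi)(r):=g_{z_l(r)}\Psi(r)\qquad\text{and}\qquad\mathcal Q(\Psi):=\delta(M\Psi)+\|\Psi-M\Psi\|.$$
Then $V_l$ is an isometry, and $\mathcal Q$ is a seminorm with $\mathcal Q(\Psi)\le4\|\Psi\|$. Define $T:\mathbf L_p(R;Y_{j+1})\to\mathbf L_p(R;Y_j)$ by
$$T\Psi(r):=\frac1L\sum_{i,c}e_i\Psi(\sigma_{i,c}r).$$
Write $T=T^{\parallel}+T^{\perp}$, where $T^{\parallel}:=EM$. Since $TM=EM$, we have $T^{\perp}M=0$. Since $Y_j$ is a subspace of an $\mathbf L_p$ space, Lemma 8 and Fubini's theorem give $\|T^{\perp}\|\le\rho$.

Consider the block $B:=V_sT\cdots V_1T$, which descends $s$ levels of the tower. We claim
$$\mathcal Q(B\Psi)\le(2\rho)^s\,\mathcal Q(\Psi).\tag{7}$$

4° *Expansion.* Expand each $T$, and group the terms by the first position $a$ and the last position $b$ at which $T^{\parallel}$ occurs. This gives
$$B=V_sT^{\perp}\cdots V_1T^{\perp}+\sum_{1\le a\le b\le s}B_b^{\rm out}B_{ab}B_a^{\rm in},$$
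where
$$B_a^{\rm in}:=V_{a-1}T^{\perp}\cdots V_1T^{\perp},\qquad B_{ab}:=T^{\parallel}V_{b-1}T\cdots TV_aT^{\parallel},\qquad B_b^{\rm out}:=V_sT^{\perp}\cdots V_{b+1}T^{\perp}V_b.$$
Here $B_1^{\rm in}=I$, $B_{aa}=T^{\parallel}$ and $B_s^{\rm out}=V_s$. Since $T^{\perp}M=0$, the first term contributes at most $4\rho^s\mathcal Q(\Psi)$ to $\mathcal Q(B\Psi)$. We now fix $a\le b$ and bound the three factors in turn.

5° *The first factor.* Set $y:=MB_a^{\rm in}\Psi$. If $a=1$, then $\delta(y)\le\mathcal Q(\Psi)$. Otherwise, $\|y\|\le\rho^{a-1}\|\Psi-M\Psi\|$. In both cases,
$$\delta(y)\le2\rho^{a-1}\mathcal Q(\Psi).$$

6° *The middle factor.* The function $y':=B_{ab}B_a^{\rm in}\Psi$ is constant on $R$. If $a=b$, it equals $Ey$. If $a<b$, it is the average of
$$E\,g_{z_{b-1}(r_{b-1})}\,e_{i_{b-1}}\,g_{z_{b-2}(r_{b-2})}\cdots e_{i_{a+1}}\,g_{z_a(r_a)}\,Ey$$
over $r$ and over the sequences $(i_l,c_l)$ of step 2°.

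If the labels were exactly uniform for each sequence, this average would be $E(AE)^{b-a}y$. By (6), that vector has defect at most $K\rho^{b-a}\delta(y)$.

For any labels, the displayed product consists of fewer than $2s$ maps, so its defect is at most $K^{2s}\delta(y)$. Since $\delta$ is a seminorm, the deviation from uniformity adds at most $\theta K^{2s}\delta(y)=\rho^s\delta(y)$. Thus
$$\delta(y')\le2K\rho^{b-a}\,\delta(y).$$

7° *The last factor.* We have $\|V_by'-y'\|\le m\,\delta(y')$. If $b=s$, this gives $\mathcal Q(V_sy')\le(1+4m)\delta(y')$. If $b<s$, we use $T^{\perp}y'=0$ to obtain $\|B_b^{\rm out}y'\|\le\rho^{s-b}m\,\delta(y')$. In both cases,
$$\mathcal Q(B_b^{\rm out}y')\le5m\rho^{s-b}\,\delta(y').$$

8° *Conclusion.* By steps 4° to 7°, each of the at most $2s^2$ terms of the expansion contributes at most $20mK\rho^{s-1}\mathcal Q(\Psi)$. The choice of $s$ then gives (7).

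Regard $x\in X$ as a constant in $\mathbf L_p(R;Y_{ks})$, so that $\mathcal Q(x)\le2\|x\|$. Set $Hx:=MB^kx\in Y_0$. By (7),
$$\delta(Hx)\le2(2\rho)^{ks}\|x\|.$$
Each $T$ multiplies the number of terms by $L$, each $V_l$ preserves it, and $M$ multiplies it by $|R|$. Hence $H$ has $|R|L^{ks}\le|R|(2\rho)^{-\alpha ks}$ terms. Choose the least $k$ for which (2) yields an $\varepsilon$-symmetrizer. It has at most $C\varepsilon^{-\alpha}$ terms. ∎

## C Proofs for Section 5

**Proof of Theorem 12.** 1° Let $c$ be the weight function of an average. If
$$\|\phi c-c\|_1\le\varepsilon\qquad\text{for all }\phi\in S,\tag{8}$$
the triangle inequality makes the average an $\varepsilon$-symmetrizer for every isometric action.

Conversely, convolution by $\phi c-c$ has norm $\|\phi c-c\|_1$ on both $\ell_1(\mathbb G)$ and $\ell_\infty(\mathbb G)$. Hence $N_1(\varepsilon)$ and $N_\infty(\varepsilon)$ both equal the least support size of a $c$ that satisfies (8). This is at most $\text{Føl}(\varepsilon)$.

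Testing on the point mass at the identity shows that (8) is also necessary in total variation. In $X$, the same test in the $n$th summand gives $\|\phi c-c\|_{1+1/n}\le\varepsilon$, and (8) follows as $n\to\infty$.

2° Assume (8), and consider the level sets $A_t:=\{c>t\}$. Then
$$\int_0^\infty\sum_{\phi\in S}|\phi A_t\,\triangle\, A_t|\,dt=\sum_{\phi\in S}\|\phi c-c\|_1\le|S|\varepsilon\int_0^\infty|A_t|\,dt.$$
Some non-empty $A_t$ therefore satisfies $|\phi A_t\,\triangle\, A_t|\le|S|\varepsilon|A_t|$ for all $\phi\in S$. It is contained in the support of $c$. ∎

**Proof of Theorem 13.** If $X$ is superreflexive, so is each $Y\in\mathcal X$. Proposition 6 thus shows that (i) implies (ii). Since averages map $x$ into $\Pi(x)$, (ii) implies (iii). Now suppose (i) fails. We construct an action that violates (iii).

1° Let $X'$ be a non-reflexive space that is finitely representable in $X$, and fix a functional $x^*$ on $X'$ of norm $1$. The set $\{x\in X'\mid x^*(x)=1,\ \|x\|\le2\}$ is weakly closed. It is not weakly compact, since it contains a translate of a ball in the non-reflexive space $\ker x^*$.

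A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Let $(x_n)$ be such a sequence in the set above, and $b$ its basis constant.

2° Order $\Omega:=\mathbb Q\cup\{\infty\}$ with $\infty$ as its largest element. For a function $f$ on $\Omega$ supported in $\{t_1<\dots<t_k\}$, define
$$\|f\|_0:=\lim_{n_1}\cdots\lim_{n_k}\Big\|\sum_if(t_i)\,x_{n_i}\Big\|,$$
with limits along a fixed free ultrafilter. Adding points at which $f$ vanishes does not change this value, so it is a seminorm on the finitely supported functions.

Write $f(I):=\sum_{t\in I}f(t)$. For each interval $I\subset\Omega$,
$$|f(I)|\le\|f\mathbf 1_I\|_0\le2b\,\|f\|_0.\tag{9}$$
Hence $\|\cdot\|_0$ is a norm. On each finite-dimensional subspace, it is a limit of norms induced by linear maps into $X'$, uniformly on compact sets. The completion is therefore finitely representable in $X'$, and so in $X$.

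3° The group $\mathrm{PSL}_2(\mathbb Z)$ acts on $\Omega$ by Möbius maps. Each of these is increasing on an initial interval and on its complement. The norm $\|\cdot\|_0$ is preserved by increasing maps of the support, so (9) gives $\|\phi f\|_0\le4b\|f\|_0$. Thus $\|f\|:=\sup_\phi\|\phi f\|_0$ is an equivalent invariant norm. Its completion $Y$ belongs to $\mathcal X$, and the functionals $f\mapsto f(I)$ extend to $Y$ with norm at most $2b$.

4° Take the generators $\phi(t)=-1/t$ and $\psi(t)=1/(1-t)$, and the interval $I=(-\infty,0]$. Then $\phi I$ is the complement of $I$. The intervals $I$, $\psi I=(0,1]$ and $\psi^2I=(1,\infty]$ partition $\Omega$.

Every $f$ in the orbitope of $\mathbf 1_{\{0\}}$ has $f(\Omega)=1$. Each of the differences $f(\phi I)-f(I)$, $f(\psi I)-f(I)$ and $f(\psi^2I)-f(\psi I)$ is at most $2b\,\delta(f)$ in absolute value. It follows that
$$|f(I)-\tfrac12|\le b\,\delta(f)\qquad\text{and}\qquad|f(I)-\tfrac13|\le2b\,\delta(f).$$
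Hence $\delta(f)\ge1/(18b)$ on the entire orbitope. Defects for different finite generating sets agree up to a constant factor, so (iii) fails. ∎
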